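# Learnability of Multicalibrated Survival Analysis via the Ladder Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A survival model is multicalibrated when its predictions agree with the true survival probabilities on every subgroup in a given class. We study how much right-censored data this requires when censoring depends on the covariates in an unknown way. We assume that the subgroups describe the level sets of either the survival curves or the censoring curves. The answer is governed by a combinatorial quantity, the *ladder dimension* $D_\tau$, where $\tau$ is the number of time steps. It equals the VC dimension at $\tau=1$ and increases to the threshold dimension. For every class, $\tilde O(D_1/\varepsilon^2+D_\tau/\varepsilon^{3/2})$ individuals suffice to calibrate all subgroup curves within $\varepsilon$, and the exponent $3/2$ cannot be improved in general. Conversely, for every class and every $\zeta>0$, order $D_\tau^{1-\zeta}$ individuals are necessary at a constant accuracy. Hence the sample size can be bounded independently of the time resolution if and only if the class has finite Littlestone dimension, that is, if and only if it is learnable online. For age thresholds, which have VC dimension one, no sample size suffices.

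## 1. Introduction

Clinical decisions depend on predicted survival probabilities, and a model that is right on average can be wrong for a minority. This motivates *multicalibration*: predictions should be calibrated at all times on every member of a class of overlapping subgroups.

Suttaket and Kok (2025) pursue this goal with GRADUATE, which constrains each subgroup's average predicted curve to lie near that subgroup's Kaplan–Meier curve. They also define a notion of constrained learnability for survival analysis, and give a guarantee in terms of VC dimension and the number $\tau$ of time steps.

That guarantee concerns agreement with Kaplan–Meier curves. Their model, like most, assumes only that the event and censoring times are independent *given the covariates*. Kaplan–Meier curves can then be biased, and those of overlapping subgroups can contradict one another (Example 1). So a basic question remains. For which classes of subgroups can a model be calibrated to the *true* survival probabilities, and from how many individuals?

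Some link between the subgroups and the data is unavoidable (Robins and Ritov 1997). We assume that the level sets of either the survival curves or the censoring curves belong to the class. The other curves are arbitrary, and the learner is not told which case holds. This includes the usual justification of the stratified Kaplan–Meier estimator. With halfspaces as subgroups, it includes the Cox, accelerated failure time, additive hazards and transformation models.

We make three contributions, collected in Theorem 1.

- We introduce the ladder dimension $D_\tau$ and show that it governs the sample complexity of **every** class. The upper bound is $\tilde O(D_1/\varepsilon^2+D_\tau/\varepsilon^{3/2})$. The lower bound is of order $D_1/\varepsilon^2+D_\tau^{1-\zeta}$, for any $\zeta>0$ and all small enough $\varepsilon$.
- We prove a dichotomy. If the Littlestone dimension is finite, the error is $\tilde O(n^{-1/2})$ uniformly in $\tau$. Otherwise even the population survival probability cannot be estimated uniformly in $\tau$.
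- We show that the upper bound is the minimax rate, up to logarithms, for subgroups defined by an ordered covariate and one binary attribute.

| Censoring | Governing quantity | Learnable uniformly in $\tau$ exactly when |
|---|---|---|
| Absent, or independent of the covariates | $D_1$ | the VC dimension is finite |
| Dependent on the covariates | $D_\tau$ | the Littlestone dimension is finite |

*Table 1. The effect of censoring on learnability.*

Section 2 discusses earlier work and Section 3 sets up the problem. Section 4 describes our learner and Section 5 contains the proofs. Sections 6 and 7 give examples and practical implications, and Section 8 concludes.

## 2. Related Work

Multicalibration is due to Hébert-Johnson et al. (2018). Without censoring, Collina et al. (2026) show that its version conditional on the predicted value has worst-case sample complexity $\tilde\Theta(\varepsilon^{-3})$. For survival data, Haider et al. (2020) and Goldstein et al. (2020) study population-level calibration, and Ye and Li (2025) multicalibrate with pseudo-observations. GRADUATE's analysis follows the constrained learning framework of Chamon and Ribeiro (2020). None of these works characterizes learnability under censoring.

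Covariate-dependent censoring is usually handled by doubly robust weighting (Robins and Rotnitzky 1992). Jain et al. (2026) use it for calibration, assuming a consistent estimate of one of the two curves. Bladt et al. (2026) estimate stochastically ordered survival curves, with rates under Hölder continuity in the covariate. Our lower bound shows that ordering alone gives no uniform rate.

The closest upper bound is that of Gu et al. (2026). For partial linear models and treatment effects with one learnable nuisance function, they obtain a root-$n$ term plus an approximation error plus a squared estimation error. Proposition 1 has this form. In our setting the estimation error itself is at issue, since neither curve need be learnable even at VC dimension one.

Several of our tools are borrowed. The learner uses defensive forecasting (Vovk et al. 2005) and online-to-batch conversion; see Gupta et al. (2022) and Farina and Perdomo (2026) for online multicalibration. Calibrating against all candidate weights is the universal adaptability idea of Kim et al. (2022). Covers built from all labelings of a sample appear in Hopkins et al. (2022). The lower bounds use moment matching, in the spirit of Raskhodnikova et al. (2009) and Zeng et al. (2024). Ladders with one point per rung come from model theory, and related arrangements of shattered blocks appear in Bousquet et al. (2021) and Hanneke and Xu (2024).

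## 3. Background

### 3.1 Problem Setup

An individual has covariates $X\in\mathcal X$, an event time $T$ and a censoring time $C$. Both times lie in $\{1,\dots,\tau\}\cup\{\infty\}$, where $\infty$ means "after the horizon". We observe independent copies of $(X,U,\delta)$, where $U=\min(T,C)$ and $\delta=\mathbb 1\{T\le C\}$. Write
$$S(t|x)=P(T>t\mid X=x),\qquad G(t|x)=P(C>t\mid X=x).$$

**Assumption 1.** $T$ and $C$ are independent given $X$, and $S(\tau|x)G(\tau|x)\ge\gamma$ for all $x$, where $\gamma\in(0,1)$ is a known constant.

This assumption holds throughout. Every class of subgroups contains $\emptyset$ and $\mathcal X$. We assume that the suprema and selections below are measurable, which is automatic for countable $\mathcal X$.

The calibration error of a model $\hat S$ on a class $\mathcal G$ is
$$\operatorname{err}_{\mathcal G}(\hat S)=\sup_{A\in\mathcal G}\max_t\Big|E\big[\mathbb 1_A(X)\big(\mathbb 1\{T>t\}-\hat S(t|X)\big)\big]\Big|.$$
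This measures the violation of the population requirement of Suttaket and Kok, weighted by subgroup size. It is also called multiaccuracy error. For a possibly randomized model with finitely many values, we also consider the stronger error
$$\operatorname{mc}_{\mathcal G}(\tilde S)=\sup_{A\in\mathcal G}\max_t\sum_v\Big|E\big[\mathbb 1_A(X)\,\mathbb 1\{\tilde S(t|X)=v\}\big(\mathbb 1\{T>t\}-v\big)\big]\Big|.$$
It is at least the calibration error of the model's mean, so our lower bounds apply to both.

### 3.2 Kaplan–Meier Estimator and Explained Curves

The estimator of Kaplan and Meier (1958) is consistent if $S$ or $G$ does not depend on $x$. Its stratified version is consistent if one of them depends only on the stratum. The following definition extends this condition to overlapping subgroups. A *curve* is a function $F(t|x)\in[\gamma,1]$ that is nonincreasing in $t$ and has $F(0|x)=1$.

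**Definition 1.** A class $\mathcal H$ *explains* a curve $F$ if every set $\{x:F(t|x)>v\}$ agrees with a member of $\mathcal H$ outside a $P_X$-null set.

When $\mathcal H$ has finite VC dimension, this is the VC-major condition of Dudley (1987). The pooled estimator corresponds to $\mathcal H=\{\emptyset,\mathcal X\}$, and the stratified estimator to unions of strata. We measure departures from the condition by
$$\alpha=\min_{F\in\{S,G\}}\ \inf_{F^*\text{ explained by }\mathcal H}\ E\max_t|F(t|X)-F^*(t|X)|.$$

Let $R_n(\mathcal H,\tau)$ be the minimax value of $E\operatorname{err}_{\mathcal H}(\hat S)$ from $n$ observations, over all laws for which $\mathcal H$ explains $S$ or $G$. Let $N(\varepsilon;\mathcal H,\tau)$ be the least $n$ with $R_n\le\varepsilon$.

### 3.3 Ladder Dimension

A *trace* of $\mathcal H$ on a set $Z$ is a set $H\cap Z$ with $H\in\mathcal H$.

**Definition 2.** A *ladder* is a sequence of disjoint finite sets $Z_1,\dots,Z_W$, called rungs, such that for every $w$ and every $B\subseteq Z_w$ the set
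$$B\cup Z_{w+1}\cup\dots\cup Z_W$$
is a trace of $\mathcal H$ on $Z_1\cup\dots\cup Z_W$. The *ladder dimension* $D_\tau$ is the supremum of the number of points in a ladder with at most $\tau$ rungs.

Thus $D_1$ is the VC dimension, and $1\le D_1\le D_\tau\le\tau D_1$. Deleting rungs preserves a ladder, and so does splitting rungs into single points. Hence $D_\infty=\sup_\tau D_\tau$ is the *threshold dimension*: the greatest length of a sequence all of whose suffixes are traces.

We use one published fact about it. By results of Shelah and Hodges, the threshold dimension is finite if and only if the Littlestone dimension is finite (see Alon et al. 2019). The latter characterizes online learnability (Littlestone 1988).

## 4. Our Learner

The learner is given a class $\mathcal G$ to calibrate and a class $\mathcal H$ meant to explain one of the curves. It splits its data into three parts of size $n\ge3$. The first fixes a time grid and the second supplies candidate curves. On the third, it trains a survival model and a censoring model jointly.

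### 4.1 Time Grid

Each finite value of $U$ in the first part becomes a one-point cell. Each maximal run of the remaining times becomes a cell, called a *gap*. We replace $U$ by the index of its cell and keep $\delta$. The final prediction for a cell is used at all times in that cell. For the rest of this section, $\tau\le2n+1$ denotes the number of cells.

### 4.2 Candidate Curves

A *pattern* on a finite set $Z$ is a map $e:Z\to\{0,\dots,\tau\}$ for which every set $\{e\ge t\}$ is a trace of $\mathcal H$.

Let $X_1,\dots,X_n$ be the covariates of the second part. For each pattern $e$ on them and each $0\le i\le n$, define a function $e^{(i)}$ on $\mathcal X$ as follows. Given $x$, take all patterns on $\{X_1,\dots,X_n,x\}$ that agree with $e$ on $X_1,\dots,X_i$. Let $e^{(i)}(x)$ be their most frequent value at $x$. Ties go to the smallest value, and the value is $0$ if there is no such pattern.

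Let $\mathcal E$ be the set of these functions. For $k\ge0$, let $\mathcal F_k$ consist of the curves
$$F(t|x)=\max\Big\{\gamma,\ 2^{-k}\sum_{l=1}^{2^k}\mathbb 1\{e_l(x)\ge t\}\Big\},\qquad e_l\in\mathcal E.$$
Also let $\mathcal G^\circ$ contain one member of $\mathcal G$ for each of its traces on $X_1,\dots,X_n$.

### 4.3 Forecasts and Tests

Code an outcome as $O=2U-\delta$, with $O=2\tau+1$ if $U=\infty$. Among the steps $1,\dots,2\tau$, odd steps are events and even steps are censorings. A *forecast* is a law $p$ for $O$ with $p(2\tau+1)\ge\gamma$. Forecasts form a compact convex set $\mathcal K$. For $0\le j\le2\tau$, put
$$y_j^p=p(O>j),\qquad S_j^p=\prod_{l\le j,\ l\text{ odd}}\frac{y^p_l}{y^p_{l-1}},\qquad G_j^p=\frac{y^p_j}{S^p_j}.\tag{1}$$
Then $p$ is the outcome law of independent times with curves $S^p_{2t}$ and $G^p_{2t}$. Define the residual vector $M$ by
$$M_j(p,o)=\frac{\mathbb 1\{o>j\}}{y_j^p}-\frac{\mathbb 1\{o>j-1\}}{y_{j-1}^p},\qquad 1\le j\le 2\tau.$$
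It has mean zero under $p$. The sequence $\mathbb 1\{o>j\}/y^p_j$ rises to at most $1/\gamma$ and drops at most once, so
$$\sum_j|M_j|\le2/\gamma.\tag{2}$$

A curve $F$ may be given either *type*. As type $S$ it is the vector $F_j=F(\lceil j/2\rceil|x)$, and its *own steps* are the odd ones. As type $G$ it is $F_j=F(\lfloor j/2\rfloor|x)$, and its own steps are the even ones. We write $F^p$ for whichever of $S^p,G^p$ has the same type, and $\bar F^p$ for the other.

**Correction weights.** For a target time $t$, let
$$w^0_j=S^p_{2t}\,\mathbb 1\{j\le2t,\ j\text{ odd}\},$$
$$w_j(F)=\begin{cases}S^p_{2t}\,(G^p_j/F_j-1)\,\mathbb 1\{j\le2t,\ j\text{ odd}\}&\text{for type }G,\\[2pt] (S^p_{2t}-F_{2t}S^p_j/F_j)\,\mathbb 1\{j\le2t,\ j\text{ even}\}&\text{for type }S.\end{cases}$$

**Separation weights.** Let $\rho_j=F_j/F_j^p$ and $\omega=\max_j\rho_j-\min_j\rho_j$. If $\omega=0$, put $u(F)=0$. Otherwise, for $0\le s<s'\le2\tau$, let the numbers $c_{s,s'}$ sum to one and be proportional to $\big(|\rho_{s'}-\rho_s|-(1-\gamma/4)\omega\big)_+$. Put
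$$u_j(F)=\bar F^p_j\,\mathbb 1\{j\text{ is an own step}\}\sum_{s<j\le s'}c_{s,s'}(\rho_{s'}-\rho_s).$$

**Tests.** Let $\kappa=\lceil n^{1/3}\rceil$. A *selector* is a function $\varphi(x,p)=\mathbb 1_A(x)\chi(S^p_{2t})$. Here $A\in\mathcal G^\circ$, and $\chi$ linearly interpolates values $\pm1$ at $0,1/\kappa,\dots,1$. For both types, all $0\le k\le n$, $F\in\mathcal F_k$ and $F'\in\mathcal F_{k+1}$, the tests are the vectors
$$u(F),\qquad\varphi\,w^0,\qquad\varphi\,w(F),\qquad\varphi\,\operatorname{clip}_k\big(w(F')-w(F)\big).$$
The selector and the weights use the same $t$, and $\operatorname{clip}_k$ truncates each coordinate at $\pm4\gamma^{-2}2^{-k}$.

The coordinates of a test $f$ are bounded by $b_f=4\gamma^{-2}$ for the first three kinds, and by $b_f=4\gamma^{-2}2^{-k}$ for the fourth. Every test is continuous in $p$. For $u(F)$ at $\omega=0$, this follows from $|u_j|\le\omega$. By (2),
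$$Z_f(x,p,o)=\frac{\gamma}{4b_f}\langle f(x,p),M(p,o)\rangle\in[-\tfrac12,\tfrac12].$$
Define a prior $\pi$ on tests by choosing the kind, and then each index it uses, uniformly. The one exception is $\chi$, which is the constant $1$ with probability one half and is otherwise uniform.

**Algorithm 1.** Initialize $\mu_{f,\eta}=\pi_f/(2n)$ for every test $f$ and every $\eta\in\{\pm1,\pm\frac12,\dots,\pm\frac1n\}$. For the observations $(X_i,O_i)$ of the third part, $i=1,\dots,n$:

1. For every $x$, choose $p_i(x)\in\mathcal K$ such that
$$E_{O\sim q}\sum_{f,\eta}\mu_{f,\eta}\,\eta\,Z_f(x,p_i(x),O)\le0\quad\text{for all }q\in\mathcal K.$$
2. Multiply each $\mu_{f,\eta}$ by $1+\eta Z_f(X_i,p_i(X_i),O_i)$.

Output the deterministic and randomized models
$$\hat S(t|x)=\frac1n\sum_iS^{p_i(x)}_{2t},\qquad\tilde S(t|x)=\frac1\kappa\big\lfloor\kappa S_{2t}^{p_I(x)}+\xi\big\rfloor,$$
where $I$ is uniform on $\{1,\dots,n\}$ and $\xi$ is uniform on $[0,1)$. Both models are nonincreasing in $t$.

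## 5. Mathematical Proof

Proposition 1 analyzes the learner. Proposition 2 gives lower bounds for every class, and Proposition 3 shows that the exponent is sharp. Each lemma follows the proposition that uses it. Theorem 1 combines the results.

### 5.1 Notation

1. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide factors that depend only on $\gamma$. The symbol $\tilde O$ also hides logarithmic factors.
2. $\|\cdot\|$ is the maximum norm over steps, and $\Delta a_j=a_j-a_{j-1}$.
3. $q(x)$ is the true law of the coded outcome given $X=x$.
4. $E_X$ averages over a fresh $X$ with the data held fixed. Likewise $\bar E h=\frac1n\sum_iE\,h(X,p_i(X),O)$ for a fresh pair $(X,O)$.

### 5.2 Upper Bound

**Proposition 1.** *Let $\mathcal G$ have VC dimension $d$, and let $D=D_\tau(\mathcal H)<\infty$. Then*
$$E\operatorname{err}_{\mathcal G}(\hat S)\lesssim\sqrt{\frac{d\log n}{n}}+\Big(\frac{D\log^2n}{n}\Big)^{2/3}+\alpha.$$
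*The same bound holds for $E\operatorname{mc}_{\mathcal G}(\tilde S)$ with an added term $n^{-1/3}$.*

*Proof.* Put $\lambda=D\log^2n/n$. We may assume $\lambda\le1$. Fix a type and an explained curve $F^*$ that attain $\alpha$ within $1/n$. Restrict $F^*$ to the right endpoints of the cells, and put $a=E_X\|F^q-F^*\|$. By Lemma 5, $Ea\lesssim\alpha+\lambda$. The same lemma shows that replacing the true survival curve by $S^q$ changes either expected error by $\lesssim\alpha+\lambda$. So we work on the grid, whose ladder dimension is at most $D$.

*Approximation.* Let $k_0=\lceil\frac13\log_2(1/\lambda)\rceil$ and $k_1=2k_0$. For each level $v\in\{0,2^{-k},\dots,1-2^{-k}\}$, put $e_v(x)=\#\{t\ge1:F^*(t|x)>v\}$. Choose the member of $\mathcal E$ least likely to differ from $e_v$, and let $F^{(k)}\in\mathcal F_k$ be built from these choices. If $\beta_k(x)$ is the fraction of the choices that are wrong at $x$, then
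$$\|F^{(k)}-F^*\|\le2^{-k}+\beta_k.\tag{3}$$
Lemmas 3 and 4 give $\log|\mathcal F_k|\lesssim2^kn\lambda$ and $E\beta_k\lesssim\lambda$. Define
$$Q=\lambda^{2/3}+a+\sum_{k=k_0}^{k_1}E_X\beta_k.$$
Since $(k_0+1)\lambda\lesssim\lambda^{2/3}$, we have $EQ\lesssim\lambda^{2/3}+\alpha$. From now on, work on the event of Lemma 1.

*The forecasts approach the explained curve.* Let $\omega$ be the oscillation associated with $F^{(k_0)}$. The test $u(F^{(k_0)})$ has norm at most $\omega$ and complexity $\ell_f\lesssim n\lambda^{2/3}$. Lemmas 1 and 2(b) give
$$\frac{3\gamma}8\bar E\omega^2-\frac2\gamma\bar E\big[\omega\|F^{(k_0)}-F^q\|\big]\lesssim\sqrt{\lambda^{2/3}\bar E\omega^2}+\lambda^{2/3}.$$
By (3), $E_X\|F^{(k_0)}-F^q\|^2\lesssim Q$. Cauchy–Schwarz then gives $\bar E\omega^2\lesssim\sqrt{Q\bar E\omega^2}+Q$, so $\bar E\omega^2\lesssim Q$. Because $\rho_0=1$, we have $\|F^{(k_0)}-F^p\|\le\omega$. Lemma 2(a) therefore yields, for every target time,
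$$\bar E\|w(F^{(k_0)})\|^2\lesssim Q.\tag{4}$$

*Calibration.* Fix a selector $\varphi$. Let $\ell=d\log n$ if $\chi\equiv1$, and $\ell=d\log n+\kappa$ otherwise. We claim that
$$\big|\bar E[\varphi\,(S^q_{2t}-S^p_{2t})]\big|\lesssim\sqrt{\ell/n}+Q.\tag{5}$$
We may assume $\ell\le n$. By Lemma 2(a), the left side equals $|\bar E\langle\varphi(w^0+w(F^q)),M\rangle|$. Write
$$w(F^q)=w(F^{(k_0)})+\sum_{k=k_0}^{k_1-1}\operatorname{clip}_k\big(w(F^{(k+1)})-w(F^{(k)})\big)+r.$$
By (3) and the Lipschitz bound of Lemma 2(a), the $k$th clipping changes each coordinate by at most $2\gamma^{-2}(\beta_k+\beta_{k+1})$. Hence
$$\|r\|\lesssim2^{-k_1}+\|F^q-F^*\|+\sum_{k=k_0}^{k_1}\beta_k,$$
and by (2) the remainder contributes $\lesssim Q$.

Every other term is a test, so Lemma 1 applies. The term $\varphi w^0$ contributes $\lesssim\sqrt{\ell/n}$. By (4), the term $\varphi w(F^{(k_0)})$ contributes
$$\lesssim\sqrt{Q(\ell/n+\lambda^{2/3})}+\ell/n+\lambda^{2/3}\lesssim Q+\ell/n.$$
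The clipped terms contribute
$$\lesssim\sum_{k\ge k_0}2^{-k}\sqrt{\ell/n+2^k\lambda}\lesssim\sqrt{\ell/n}+\sqrt{2^{-k_0}\lambda}\lesssim\sqrt{\ell/n}+\lambda^{2/3}.$$
This proves (5).

*The outputs.* With probability at least $1-1/n$, any two members of $\mathcal G$ with the same trace on the second part differ on a set of probability $\lesssim d\log n/n$. This is the $\varepsilon$-net theorem (Blumer et al. 1989), applied to symmetric differences. So it suffices to consider $A\in\mathcal G^\circ$. Taking $\chi\equiv1$ in (5) bounds the error of $\hat S$.

The rounding in $\tilde S$ sends $s$ to the grid point $v$ with probability $\psi_v(s)=(1-\kappa|s-v|)_+$, and moves it by at most $1/\kappa$. So the sum defining $\operatorname{mc}$ is at most $1/\kappa$ plus the largest left side of (5) over $\chi=\sum_v\pm\psi_v$. Finally take expectations. The excluded events contribute $O(1/n)$. ∎

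**Lemma 1.** *Step 1 of Algorithm 1 has a solution. Put $\ell_f=\log(2n^2/\pi_f)$. With probability at least $1-2/n$, every test satisfies*
$$|\bar E\langle f,M\rangle|\lesssim\sqrt{\bar E\|f\|^2\,\ell_f/n}+b_f\ell_f/n\qquad\text{and}\qquad|\bar E\langle f,M\rangle|\lesssim b_f\sqrt{\ell_f/n}.$$

*Proof.* Fix $x$. Let $\Phi(p)$ be the vector with coordinates $\sum_{f,\eta}\mu_{f,\eta}\eta Z_f(x,p,o)$, indexed by $o$. It is continuous in $p$, and $\langle\Phi(p),p\rangle=0$. By Brouwer's theorem, some $p\in\mathcal K$ is the Euclidean projection of $p+\Phi(p)$ onto $\mathcal K$. Then $\langle\Phi(p),q-p\rangle\le0$ for all $q\in\mathcal K$, as required.

Write $Z_{f,i}=Z_f(X_i,p_i(X_i),O_i)$, and let $E_{i-1}$ denote expectation given the past. Since $q(x)\in\mathcal K$, the sum of the multipliers is a nonnegative supermartingale that starts at $1$. By Markov's inequality, with probability at least $1-1/n$, all $f,\eta$ satisfy
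$$\sum_i\log(1+\eta Z_{f,i})\le\ell_f.$$
The products $\prod_i(1+\eta Z_{f,i})^{-1}/E_{i-1}[(1+\eta Z_{f,i})^{-1}]$ have mean one. Applying Markov's inequality to the same mixture of them gives, with probability at least $1-1/n$,
$$-\sum_i\log E_{i-1}[(1+\eta Z_{f,i})^{-1}]\le\ell_f+\sum_i\log(1+\eta Z_{f,i}).$$
For $|z|\le\frac12$ we have $(1+z)^{-1}\le1-z+2z^2$. Hence $\eta\bar EZ_f\le2\eta^2V+2\ell_f/n$, where $V=\bar EZ_f^2$. Choose $1/|\eta|=\max\{1,\lceil\sqrt{Vn/\ell_f}\rceil\}\le n$. This gives
$$|\bar EZ_f|\le4\sqrt{V\ell_f/n}+2\ell_f/n.$$
The first claim follows from (2). The second follows from the first if $\ell_f\le n$, and directly from (2) otherwise. ∎

**Lemma 2.** *Let $p,q\in\mathcal K$, and fix either type.*

*(a) We have $E_q\langle w^0+w(F^q),M\rangle=S^q_{2t}-S^p_{2t}$. Also $w(F^p)=0$ and $\|w(F)-w(F')\|\le2\gamma^{-2}\|F-F'\|$.*

*(b) For every curve $F$, $\;E_q\langle u(F),M\rangle\ge\frac{3\gamma}8\omega^2-\frac2\gamma\omega\|F-F^q\|$.*

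*Proof.* Let $a_j=S^q_j/S^p_j$ and $b_j=G^q_j/G^p_j$. Then $E_qM_j=\Delta(ab)_j$. This equals $b_j\Delta a_j$ at odd steps and $a_j\Delta b_j$ at even steps.

(a) This is a form of the usual doubly robust identity. For type $G$, the expectation is $S^p_{2t}\sum_{j\le2t}\Delta a_j=S^p_{2t}(a_{2t}-1)$. For type $S$, it is $S^p_{2t}$ times
$$\sum_{j\le2t}\big(\Delta(ab)_j-a_{2t}\Delta b_j\big)=a_{2t}b_{2t}-1-a_{2t}(b_{2t}-1)=a_{2t}-1.$$
The other two claims follow from the formulas for $w$, since all curves lie in $[\gamma,1]$.

(b) Put $\rho^q=F^q/F^p$, which changes only at own steps. Then
$$E_q\langle u(F),M\rangle=\sum_{s<s'}c_{s,s'}(\rho_{s'}-\rho_s)\sum_{j=s+1}^{s'}\bar F^q_j\,\Delta\rho^q_j.$$
For any sequence $z$, summation by parts gives
$$\sum_{j=s+1}^{s'}\bar F^q_j\,\Delta z_j=\bar F^q_{s'}(z_{s'}-z_s)+\sum_{s<j<s'}(\bar F^q_j-\bar F^q_{j+1})(z_j-z_s).\tag{6}$$
The coefficients on the right are nonnegative and sum to at most one. The first is at least $\gamma$.

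Suppose $c_{s,s'}>0$ and $\rho_{s'}>\rho_s$; the other sign is symmetric. Then $\rho_{s'}-\rho_s\ge3\omega/4$, and $\rho_s$ is within $\gamma\omega/4$ of the minimum of $\rho$. So (6) with $z=\rho$ is at least $3\gamma\omega/4-\gamma\omega/4=\gamma\omega/2$. With $z=\rho^q-\rho$, its absolute value is at most $2\|F-F^q\|/\gamma$. Multiply by $\rho_{s'}-\rho_s\in[3\omega/4,\omega]$ and average. ∎

The next lemma extends Sauer's lemma from sets to nested sequences of sets.

**Lemma 3.** *The number of patterns on a finite set $Z$ is at most $(|Z|+1)^{LD_\tau}$, where $L=\lceil\log_2(\tau+1)\rceil$.*

*Proof.* A pattern is determined by the traces $A_t=\{e\ge t\}$, which satisfy $Z=A_0\supseteq A_1\supseteq\dots\supseteq A_{2^L}=\emptyset$. Reveal them by bisection. At stage $s=0,\dots,L-1$, the sets indexed by multiples of $2^{L-s}$ are known. Call them $B_0\supseteq\dots\supseteq B_W$, where $W=2^s\le\tau$.

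Let $v_w$ be the VC dimension of the family of traces between $B_w$ and $B_{w-1}$. Choose a set $Z_w$ of that size which the family shatters. Then $Z_w\subseteq B_{w-1}\setminus B_w$. Every trace in the family contains all later $Z_{w'}$ and avoids all earlier ones. So the sets $Z_w$ form a ladder, and $\sum_wv_w\le D_\tau$.

By Sauer's lemma, the $W$ midpoints have at most $\prod_w(|Z|+1)^{v_w}\le(|Z|+1)^{D_\tau}$ possible values. Multiply over the $L$ stages. ∎

**Lemma 4.** *Let $\Pi$ bound the number of patterns on at most $n+1$ points. Then $|\mathcal E|\le(n+1)\Pi$. If $e:\mathcal X\to\{0,\dots,\tau\}$ and each set $\{e\ge t\}$ agrees almost surely with a member of $\mathcal H$, then*
$$E\min_{\hat e\in\mathcal E}P_X(\hat e\ne e)\le\frac{\log_2\Pi}{n+1}.$$

*Proof.* The size bound is immediate. Add a fresh point $X_{n+1}$. Almost surely, $e$ is a pattern on these $n+1$ points. Predict its values in order, each time by the most frequent value among the patterns consistent with the values seen so far. Each mistake removes at least half of the remaining patterns, so there are at most $\log_2\Pi$ mistakes.

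Exchanging $X_{i+1}$ and $X_{n+1}$ shows that the probability of a mistake in round $i+1$ is $E\,P_X(e^{(i)}\ne e)$. Average over $i=0,\dots,n$. ∎

**Lemma 5.** *Let $t_i$ be the right endpoint of cell $i$, and let $g$ be the largest probability that $U$ falls in a single gap. Let $F\in\{S,G\}$, let $\mathcal H$ explain $F^*$, and put $a_0=E\max_t|F-F^*|$. Then $q(x)\in\mathcal K$, $Eg\lesssim\log n/n$, and*
$$E_X\max_i\big(|S^q_{2i}-S(t_i|X)|+|G^q_{2i}-G(t_i|X)|\big)\lesssim a_0+D_\tau g.$$
*Moreover, $E_X|S(t|X)-S(t_i|X)|\lesssim g$ for every $t$ in cell $i$.*

*Proof.* Under the quantile transform, $g$ is at most the largest spacing of $n$ uniform points, whose mean is $O(\log n/n)$. Put $t_0=0$, and let $\nabla_iF=F(t_{i-1}|x)-F(t_i|x)$. Assumption 1 gives $P(U\in\text{cell }i\mid x)\ge\gamma\nabla_iS$, and likewise for $G$. So on gaps, $E_X\nabla_iS$ and $E_X\nabla_iG$ are at most $g/\gamma$. This proves the last claim.

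We have $y^q_{2i}=S(t_i|x)G(t_i|x)$, so $q(x)\in\mathcal K$. Let $h_i=\nabla_iS/S(t_{i-1}|x)$ and $c_i=\nabla_iG/G(t_{i-1}|x)$. The event hazard of $q$ in cell $i$ is
$$P(T\le t_i,\ T\le C\mid U>t_{i-1},\,x).$$
It equals $h_i$ on a one-point cell, and lies in $[h_i(1-c_i),h_i]$ on a gap. Hence $|S^q_{2i}-S(t_i|x)|\le\Gamma$, where $\Gamma=\sum_{\text{gaps}}h_lc_l$. The products of the two curves agree, so also $|G^q_{2i}-G(t_i|x)|\le\Gamma/\gamma$.

Let $\bar F$ be the true curve other than $F$. Since $\sum_i\nabla_i\bar F\le1$,
$$\gamma^2E_X\Gamma\le2a_0+\int_0^1\sum_{\text{gaps}}E_X\big[\mathbb 1\{F^*(t_i|X)\le v<F^*(t_{i-1}|X)\}\,\nabla_i\bar F\big]\,dv.$$
Fix $v$. From each of these events that has positive probability, choose one point outside the finitely many null sets of Definition 1. In time order, these points form a ladder with at most $\tau$ rungs. So at most $D_\tau$ terms are nonzero, and each is at most $g/\gamma$. ∎

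### 5.3 Lower Bounds

We use Assouad's lemma and Le Cam's bound (see Tsybakov 2009). The latter concerns two priors under which a parameter equals $a_0$ and $a_1$ respectively. If the resulting laws of the sample are at total variation distance $\mathrm{TV}$, every estimator has worst-case expected error at least $|a_0-a_1|(1-\mathrm{TV})/2$.

In each construction $P_X$ is fixed, so $E_X\hat S(\tau|X)$ is an estimator of $P(T>\tau)$. Since $\mathcal X\in\mathcal H$, a lower bound for this one number is a lower bound on $R_n$.

**Proposition 2.** *The following hold for every class $\mathcal H$, even among laws for which $\mathcal H$ explains both $S$ and $G$.*

*(a) $R_n\gtrsim\min\{1,\sqrt{D_1/n}\}$.*

*(b) For every integer $r\ge1$ there is $\varepsilon_r>0$, depending only on $r$ and $\gamma$, with the following property. If $\tau\ge r+1$ and $n\le(D_\tau/(2r+2))^{r/(r+1)}$, the minimax error for $P(T>\tau)$ is at least $\varepsilon_r$.*

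*(c) If $D_\infty=\infty$, then for every $n$ the supremum over $\tau$ of that minimax error is at least $(1-\sqrt\gamma)^2/2$.*

*Proof.* (a) Let $X$ be uniform on a shattered set of size $d$, with no censoring. Let $T\in\{1,\infty\}$, with $P(T=\infty\mid x)=(1+\gamma)/2\pm u$ and one sign for each point. Every subset of the support is a trace, so $\operatorname{err}_{\mathcal H}\ge\frac12E_X|\hat S(1|X)-S(1|X)|$. Changing one sign gives Kullback–Leibler divergence $\lesssim nu^2/d$. Apply Assouad's lemma with $u$ a small multiple of $\min\{1,\sqrt{d/n}\}$.

*Placing laws on a ladder.* Call a forecast with horizon $J$ a *local law* if $y_{2J}=\gamma$. Its *value* is $S_{2J}$. Take a ladder with $W$ rungs, where $WJ\le\tau$, and let $X$ be uniform on its points. Assign a local law to each point, all with the same value $a$. A point on rung $w$ follows its local law during the times $(w-1)J+1,\dots,wJ$, and has no hazard at other times.

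At a time in window $w$, the curve $S$ equals $a$ on earlier rungs and $1$ on later rungs. It lies in $[a,1]$ on rung $w$. So each level set is empty, is the whole ladder, or has the form in Definition 2. The same holds for $G$, with $\gamma/a$ in place of $a$. Thus $\mathcal H$ explains both curves, **whatever the local laws are**, and $P(T>\tau)=a$.

(b) Let $J=r+1$. Take a ladder with at most $\tau$ rungs and at least $2J\,n^{(r+1)/r}$ points, and keep its $\lfloor\tau/J\rfloor\ge\tau/(2J)$ largest rungs. They contain $m\ge n^{(r+1)/r}$ points. Under hypothesis $h\in\{0,1\}$, draw the local laws independently from the prior $\nu_h$ of Lemma 6.

Condition on the sampled covariates. If no point is sampled more than $r$ times, the outcomes have the same law under both hypotheses. Therefore
$$\mathrm{TV}\le\binom n{r+1}m^{-r}\le\frac1{(r+1)!}\le\frac12.$$
Le Cam's bound gives the claim with $\varepsilon_r=|a_0-a_1|/4$.

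(c) Take a ladder of $W$ single points, and let $\tau=WJ$. For each point, draw $s$ uniformly from $\{2,\dots,J\}$. Under both hypotheses, an event is observed at local time $s$ with probability $\sqrt\gamma-\gamma$. A censoring is observed with probability $1-\sqrt\gamma$. It occurs at time $s$ under hypothesis 0, and at time $s-1$ under hypothesis 1.

By (1), the two values are $1-\sqrt\gamma+\gamma$ and $\sqrt\gamma$. They differ by $(1-\sqrt\gamma)^2$. Averaged over $s$, the two laws of one outcome are within $1/(J-1)$ in total variation. Some point is sampled twice with probability at most $n^2/W$. So $\mathrm{TV}\le n^2/W+n/(J-1)$. Let $W,J\to\infty$. ∎

**Lemma 6.** *Let $J=r+1$. There are numbers $a_0\ne a_1$ and finitely supported priors $\nu_0,\nu_1$ on local laws such that every law in the support of $\nu_h$ has value $a_h$, and*
$$\int p^{\otimes r}\,d\nu_0(p)=\int p^{\otimes r}\,d\nu_1(p).$$

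*Proof.* Parametrize the local laws of full support by the open set $1>y_1>\dots>y_{2J-1}>\gamma$. The value is
$$a(y)=\frac{y_1y_3\cdots y_{2J-1}}{y_2y_4\cdots y_{2J-2}}=\exp\langle\sigma,\log y\rangle,\qquad\sigma=(1,-1,\dots,1).$$
Let $V(y)\in\mathbb R^K$ list all monomials $y^\beta$ of degree at most $r$, including the constant. The entries of $p^{\otimes r}$ are linear functions of $V(y)$.

Fix an attained value $a_0$. In the coordinates $\log y$, the set $\{a=a_0\}$ is a nonempty open piece of a hyperplane with normal $\sigma$. On it, the monomials are exponential functions. Two of them have the same frequency only if $\beta-\beta'$ is a multiple of $\sigma$, necessarily an integer multiple. A nonzero multiple would force one monomial to have degree at least $J>r$. So the frequencies are distinct, and the monomials are linearly independent on $\{a=a_0\}$.

We can therefore choose $y^1,\dots,y^K$ in this set whose vectors $V(y^l)$ form a basis. Let $\nu_0$ be uniform on these points. Multiply the first coordinate of each point by $1+\epsilon$. The new points all have value $a_1=(1+\epsilon)a_0$. For small $\epsilon>0$ they are still local laws, and their vectors still form a basis.

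Expand $\int V\,d\nu_0$ in the new basis. The coefficients tend to $1/K$ as $\epsilon\to0$, so they are positive for small $\epsilon$. They sum to one because $V$ contains the constant. They define $\nu_1$. ∎

For the last bound, let $\tau\ge2$, $m\ge\tau^4$ and $\mathcal X=\{1,\dots,\tau^2\}\times\{-1,1\}^m$. Write $x=(i,z)$. Let $\mathcal H_{\tau,m}$ consist of the sets
$$\{i>i_0\}\quad\text{and}\quad\{i>i_0\}\cup\{i=i_0,\ z_j=1\},\qquad 0\le i_0\le\tau^2,\quad1\le j\le m.$$

**Proposition 3.** *For this class, $D_1\asymp\log m$ and $D_\tau\asymp\tau\log m$. Even when it explains both curves,*
$$R_n\gtrsim\min\Big\{1,\ \sqrt{D_1/n}+(D_\tau/n)^{2/3}\Big\}.$$

*Proof.* The class has at most $(\tau^2+1)(m+1)$ members. It shatters $\lfloor\log_2m\rfloor$ points at each value of $i$, and these sets form a ladder. This gives both dimensions.

Put $W=\lfloor\tau/2\rfloor$ and $K=\lceil(n/(W\log m))^{1/3}\rceil$. If $K>W$, then $(D_\tau/n)^{2/3}\lesssim\sqrt{D_1/n}$, and Proposition 2(a) suffices. So assume $K\le W$.

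Let $i=(w-1)K+k$ be uniform over $1\le w\le W$ and $1\le k\le K$. Let $z$ be uniform and independent of $i$. Put $u=c/K$ for a small constant $c$ depending on $\gamma$. Choose $c_1<\dots<c_K$ so that the intervals $[c_k(1-u),c_k(1+u)]$ are disjoint and lie in $[\gamma^{1/3},\gamma^{1/4}]$. An individual with index $i$ has hazard only at times $2w-1$ and $2w$.

*Alternative.* Draw an attribute $j_i$ uniformly and independently for each $i$, and put $\xi=c_k(1+uz_{j_i})$. Let both $S$ and $G$ take the values $\xi$ and $\sqrt\gamma$ at the two times. The intervals are disjoint and increasing, so the class explains both curves. The four tail probabilities in the window are $(\xi,\xi^2,\sqrt\gamma\,\xi,\gamma)$, and $P(T>\tau)=\sqrt\gamma$.

*Null.* Use the tails averaged over $z$, namely $(c_k,\ c_k^2(1+u^2),\ \sqrt\gamma\,c_k,\ \gamma)$. By (1), $S$ takes the values $c_k$ and $\sqrt\gamma/(1+u^2)$, while $G$ takes the values $c_k(1+u^2)$ and $\sqrt\gamma(1+u^2)$. Both curves are nondecreasing in $i$, so both are explained. Now $P(T>\tau)=\sqrt\gamma/(1+u^2)$.

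*Distance.* All five outcome probabilities are bounded below in terms of $\gamma$. So the likelihood ratio of one observation is $1+z_{j_i}h_i(O)$, where $|h_i|\le C_1u$ and $C_1$ depends only on $\gamma$. Under the null, $z$ is independent of $(i,O)$. The expected product of the ratios for attribute choices $j,j'$ is therefore at most
$$1+C_1^2u^2\,\frac{\#\{i:j_i=j_i'\}}{WK}.$$
We have $nu^2/(WK)\le c^2\log m$. Choose $c$ with $C_1^2c^2\le\frac12$. Then the $\chi^2$ divergence between the two laws of the sample satisfies
$$1+\chi^2\le E\,m^{\#\{i:j_i=j'_i\}/2}\le(1+m^{-1/2})^{WK}\le e^{1/4},$$
because $WK\le\tau^2/4\le\sqrt m/4$. Thus $\mathrm{TV}\le\frac12$. Le Cam's bound gives $R_n\gtrsim u^2\gtrsim\min\{1,(D_\tau/n)^{2/3}\}$. Combine this with Proposition 2(a). ∎

### 5.4 Main Result

**Theorem 1.** *Let $\mathcal H$ be any class of subgroups and let $\tau\ge1$.*

*(i) $N(\varepsilon;\mathcal H,\tau)=\tilde O\big(D_1/\varepsilon^2+D_\tau/\varepsilon^{3/2}\big)$. The hidden logarithms involve only $D_\tau$ and $\varepsilon$.*

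*(ii) For every $\zeta\in(0,1)$ there are $c,\varepsilon_0>0$, depending only on $\zeta$ and $\gamma$, such that for all $\varepsilon\le\varepsilon_0$,*
$$N(\varepsilon;\mathcal H,\tau)\ge c\big(D_1/\varepsilon^2+D_\tau^{1-\zeta}\big).$$

*(iii) For the classes $\mathcal H_{\tau,m}$ and all $\varepsilon$ below a constant depending only on $\gamma$, the bound in (i) is tight up to logarithms.*

*(iv) $\sup_\tau R_n(\mathcal H,\tau)\to0$ if and only if $\mathcal H$ has finite Littlestone dimension. In that case $\sup_\tau R_n=O(\sqrt{\log n/n})$. Otherwise $\sup_\tau R_n\ge(1-\sqrt\gamma)^2/2$ for every $n$.*

*Proof.* Part (i) is Proposition 1 with $\mathcal G=\mathcal H$ and $\alpha=0$.

For (ii), Proposition 2(a) gives the first term. Choose $r$ with $1/(r+1)\le\zeta$, and take $\varepsilon_0<\varepsilon_r$. If $\tau\ge r+1$, Proposition 2(b) gives $N\ge D_\tau^{1-\zeta}/(2r+2)$. If $\tau\le r$, then $D_\tau\le rD_1$, and the first term suffices.

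Part (iii) is Proposition 3. For (iv), recall that the Littlestone dimension is finite exactly when $D_\infty$ is. If it is finite, apply Proposition 1 with $D_\tau\le D_\infty$. Otherwise apply Proposition 2(c). ∎

## 6. Discussion of Results

If censoring does not depend on the covariates, then $\{\emptyset,\mathcal X\}$ explains $G$ and has ladder dimension one. Proposition 1 then calibrates any class of finite VC dimension, uniformly in $\tau$. Together with the proof of Proposition 2(a), this gives the first row of Table 1. The following examples concern the second row.

**Example 1: Kaplan–Meier targets.** Split the population into equal halves $A$ and $B$. In $A$ there are no events and no censoring. In $B$, censoring occurs at time 1 with probability $1/2$, and independently the event occurs at time 2 with probability $1/2$.

At time 2, the Kaplan–Meier limits are $1$ on $A$, $1/2$ on $B$, and $5/6$ overall. The true overall value is $3/4$. A model's overall average is the mean of its two group averages, so every model misses one of the three targets by at least $1/24$. This failure of additivity is known; see Bladt et al. (2026). Here $\{\emptyset,A,B,\mathcal X\}$ explains both curves and has $D_\infty=2$, so our learner has error $\tilde O(n^{-1/2})$.

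**Example 2: Shallow trees.** The nonempty suffixes of a sequence have linearly independent indicators. So $D_\infty$ is at most the dimension of the span of the indicators of $\mathcal H$. For decision trees of depth $k$ on $m$ binary features, this gives $D_\infty\le\sum_{j\le k}\binom mj$. Calibration is then possible uniformly in $\tau$, even if a different tree describes the censoring curve at each time.

**Example 3: Age or a risk score.** Thresholds on the real line have $D_1=1$ and $D_\tau=\tau$. Suppose that both curves are known to be monotone in a single score. Estimating $P(T>\tau)$ to a suitable constant accuracy still takes order $\tau^{1-\zeta}$ individuals, and $\tilde O(\tau)$ suffice.

**Example 4: Linear scores.** Halfspaces explain any curve that, at each time, is a monotone function of a linear score. In $\mathbb R^m$ they satisfy $m\tau\le D_\tau\le(m+1)\tau$. For the lower bound, place $m$ affinely independent points in each hyperplane $x_1=w$, and tilt that hyperplane slightly. On $\{0,1\}^m$, the score $\sum_j2^jx_j$ orders all points, so $D_\infty=2^m$. With fine enough time steps, the sample complexity is therefore exponential in the VC dimension.

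## 7. Practical Implications

The time resolution has a statistical cost that depends on the subgroups. For shallow trees on binary features, the cost stays bounded as the grid is refined. For cut-offs on a continuous score, it grows almost linearly in the number of steps. A guarantee free of this cost needs a further assumption, such as smoothness or proportional hazards.

The model $\hat S$ also supplies valid targets for in-training methods such as GRADUATE. Suppose that $\operatorname{err}_{\mathcal G}(\hat S)\le\varepsilon$, and let $S_\theta$ be any family of models. On a fresh sample, suppose that the average training loss and the averages of $\mathbb 1_A(X)(S_\theta(t|X)-\hat S(t|X))$ are uniformly within $\varepsilon$ of their means. Minimize the average loss, subject to the latter averages being at most $c+2\varepsilon$ in absolute value.

Every model with calibration error at most $c$ is feasible, and every feasible model has error at most $c+4\varepsilon$. The minimizer's expected loss therefore exceeds that of the best model with error at most $c$ by at most $2\varepsilon$. This is the near-optimality and feasibility that Suttaket and Kok sought, measured against the true survival probabilities.

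## 8. Conclusion and Future Work

Under covariate-dependent censoring, the ladder dimension takes the place of the VC dimension. It determines the sample complexity of every class at a suitable constant accuracy, up to an arbitrarily small power. It also shows that calibration uniformly over time resolutions is possible exactly for the classes that can be learned online.

Three questions remain. Our learner is not computationally efficient. We have not optimized the dependence on $\gamma$. Finally, the joint dependence on $D_\tau$ and $\varepsilon$ is sharp in the worst case, but we have not determined it for each individual class.

## References

Alon N, Livni R, Malliaris M, Moran S (2019) Private PAC learning implies finite Littlestone dimension. *STOC*.

Bladt M, Henzi A, van den Heuvel B, Ziegel J (2026) Survival isotonic distributional regression. arXiv:2608.02914.

Blumer A, Ehrenfeucht A, Haussler D, Warmuth MK (1989) Learnability and the Vapnik–Chervonenkis dimension. *J. ACM* 36.

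Bousquet O, Hanneke S, Moran S, van Handel R, Yehudayoff A (2021) A theory of universal learning. *STOC*.

Chamon LFO, Ribeiro A (2020) Probably approximately correct constrained learning. *NeurIPS*.

Collina N, Lu J, Noarov G, Roth A (2026) The sample complexity of multicalibration. arXiv:2604.21923.

Dudley RM (1987) Universal Donsker classes and metric entropy. *Ann. Probab.* 15.

Farina G, Perdomo JC (2026) An efficient black-box reduction from online learning to multicalibration, and a new route to Φ-regret minimization. arXiv:2604.19592.

Goldstein M, Han X, Puli A, Perotte AJ, Ranganath R (2020) X-CAL: Explicit calibration for survival analysis. *NeurIPS*.

Gu Y, Yin Q, Cai T, Fan J (2026) Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

Gupta V, Jung C, Noarov G, Pai MM, Roth A (2022) Online multivalid learning: Means, moments, and prediction intervals. *ITCS*.

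Haider H, Hoehn B, Davis S, Greiner R (2020) Effective ways to build and evaluate individual survival distributions. *JMLR* 21.

Hanneke S, Xu M (2024) Universal rates of empirical risk minimization. *NeurIPS*.

Hébert-Johnson Ú, Kim MP, Reingold O, Rothblum GN (2018) Multicalibration: Calibration for the (computationally-identifiable) masses. *ICML*.

Hopkins M, Kane DM, Lovett S, Mahajan G (2022) Realizable learning is all you need. *COLT*.

Jain A, Zhang K, Bates S (2026) Isotonic survival regression: Calibrated survival distributions from deep Cox models. arXiv:2605.16571.

Kaplan EL, Meier P (1958) Nonparametric estimation from incomplete observations. *JASA* 53.

Kim MP, Kern C, Goldwasser S, Kreuter F, Reingold O (2022) Universal adaptability: Target-independent inference that competes with propensity scoring. *PNAS* 119.

Littlestone N (1988) Learning quickly when irrelevant attributes abound. *Machine Learning* 2.

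Raskhodnikova S, Ron D, Shpilka A, Smith A (2009) Strong lower bounds for approximating distribution support size and the distinct elements problem. *SIAM J. Comput.* 39.

Robins JM, Ritov Y (1997) Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.* 16.

Robins JM, Rotnitzky A (1992) Recovery of information and adjustment for dependent censoring using surrogate markers. In *AIDS Epidemiology* (Birkhäuser).

Suttaket T, Kok S (2025) In-training multicalibrated survival analysis for healthcare via constrained optimization. arXiv:2507.02807.

Tsybakov AB (2009) *Introduction to Nonparametric Estimation* (Springer).

Vovk V, Takemura A, Shafer G (2005) Defensive forecasting. *AISTATS*.

Ye H, Li H (2025) Multicalibration for modeling censored survival data with universal adaptability. *Biometrika*.

Zeng Z, Balakrishnan S, Han Y, Kennedy EH (2024) Causal inference with high-dimensional discrete covariates. arXiv preprint.
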